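\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\MLRU}{M_{\mathrm{LRU}}}

\begin{document}

\title{The Asymptotically Optimal Miss Probability of Layered Networks\\ of Random Caches with Oblivious Copy Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cache with Random replacement keeps no record of its hits, and it misses more often than a Least-Recently-Used (LRU) cache. This paper determines how much of that loss can be recovered by spreading the memory over several levels and choosing where to leave copies.

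We consider lines, homogeneous trees and other layered networks of Random caches, with $K$ levels and total size $B$ along each path. Requests are independent and identically distributed. Routing and copy decisions are oblivious: they may vary with time and place, but do not depend on the requested objects or on the cache contents. For Zipf popularity $q_r=Ar^{-\alpha}$ with $\alpha>1$, we prove that the long-run miss probability is at least $(1-o(1))A\rho_{\alpha,K}B^{1-\alpha}$ as $B\to\infty$, uniformly in $K$, where
\[
\rho_{\alpha,K}=\frac{1}{\alpha(K-1)+1}\left[\frac{\Gamma(1-1/\alpha)\,\Gamma(K+1/\alpha)}{\Gamma(K)}\right]^{\alpha}.
\]
A line with suitable cache sizes and copy probabilities attains this bound. The prefactor equals that of a single Random cache when $K=1$, and decreases strictly to that of a single LRU cache as $K\to\infty$. Such networks can therefore asymptotically match one LRU cache of size $B$, and cannot beat it. This last conclusion holds under a regularity condition that also covers Zipf laws of any exponent on catalogues of at least $(1+c)B$ objects, for fixed $c>0$. No independence assumption is made on miss streams.
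\end{abstract}

\noindent\textbf{Keywords:} Cache Networks, Random Replacement, Probabilistic Caching, Lower Bounds, Asymptotic Analysis

\section{Introduction}

In a content distribution network, a request usually crosses several caches before it reaches a server. The designer chooses how to divide memory among them, which object each cache evicts, and which caches keep a copy of an object on its way back. Random (RND) replacement is attractive at high speed because a hit requires no update. LRU updates a list on every hit, and obtains a lower miss probability in return.

Gallo, Kauffmann, Muscariello, Simonian and Tanguy \cite{Gallo} quantified this difference under the Independent Reference Model (IRM) with Zipf popularity $q_r=Ar^{-\alpha}$, $\alpha>1$. A single cache of large size $B$ has miss probability asymptotic to $A\rho_\alpha B^{1-\alpha}$ under RND \cite[Proposition 3.9]{Gallo}, against $A\lambda_\alpha B^{1-\alpha}$ under LRU \cite{Jelenkovic}, where
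\begin{equation}\label{constants}
\rho_\alpha=\left(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\right)^{\alpha},\qquad
\lambda_\alpha=\frac1\alpha\,\Gamma\!\left(1-\frac1\alpha\right)^{\alpha}.
\end{equation}
They also studied lines and homogeneous trees of RND caches with sizes $C_1,\dots,C_K$, in which every cache that misses keeps a copy. Treating each miss stream as a new IRM stream, they estimated the global miss probability by $A\rho_\alpha(\sum_jC_j^\alpha)^{1/\alpha-1}$. This estimate is never below the value for one RND cache of size $B=\sum_jC_j$.

In this paper, we ask how far such a network can be improved while its caches still use RND and still learn nothing from the traffic. We allow any copy rule that is independent of the requests and of the cache contents. Theorem~\ref{lower} gives an asymptotic lower bound on the miss probability for every vector of cache sizes, under a regularity condition (R) on the popularity distribution. It concerns the actual network, with no approximation of the miss streams. The number of levels may grow with $B$, and individual caches need not be large.

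Our second contribution is a matching construction. In Theorem~\ref{construction}, cache $j$ of a line keeps a copy with probability $\delta^{K-j}$. When $\delta$ is small, each cache has time to adapt to the contents of the caches in front of it, and the lower bound is attained. For Zipf popularity with $\alpha>1$ and cache sizes proportional to $B$, any given accuracy is reached with a $\delta$ that does not depend on $B$ (Proposition~\ref{fixed}).

Optimizing the sizes shows that the two constants in \eqref{constants} are the two ends of one sequence: the best prefactor with $K$ levels is $\rho_{\alpha,K}$, and
\[
\rho_\alpha=\rho_{\alpha,1}>\rho_{\alpha,2}>\rho_{\alpha,3}>\cdots\longrightarrow\lambda_\alpha
\]
(Theorem~\ref{zipf}). Dividing a RND cache can thus reduce its miss probability. For $\alpha=1.7$, two levels close 65\% of the gap to LRU. However, under (R), no depth and no oblivious rule does asymptotically better than one LRU cache of size $B$ (Theorem~\ref{barrier}).

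Section~\ref{related} reviews earlier work. Section~\ref{model} defines the model and proves the lower bound, and Section~\ref{line} gives the construction. Section~\ref{compare} draws the comparison with LRU and computes the Zipf prefactors, which are tabulated in Section~\ref{numerical}. Section~\ref{conclusion} concludes. The main probabilistic estimate is proved in the Appendix.

\section{Related Work}\label{related}

For a single cache under the IRM, Gelenbe \cite{Gelenbe} obtained the product-form stationary law of RND and showed that FIFO has the same miss probability. The stationary content of an LRU cache is a sample without replacement from the popularity distribution \cite{Hendricks}. Van den Berg and Gandolfi \cite{BG} proved that LRU is never worse than FIFO, and hence than RND. Theorem~\ref{barrier} is an asymptotic extension of their inequality to networks. It does not follow from their result, since a network can be strictly better than the pooled RND cache.

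The per-object miss probabilities $e^{-q_rT}$ for LRU and $1/(1+q_r\tau)$ for RND or FIFO come from the characteristic time approximation \cite{Fagin,DT,Che,Fricker}. For a single LRU cache, this approximation has been justified in considerable generality \cite{Jiang}. Our reference values are products of the RND factors.

Networks have mostly been evaluated through approximations. Miss streams are treated as IRM streams in \cite{RKT,Gallo}. Martina, Garetto and Leonardi \cite{Martina} refine this approach and include probabilistic copying. Exact results are available when the capacity constraints are replaced by timers \cite{Fofack,Berger}. These works evaluate a given copy rule. We know of no earlier sharp bound over all oblivious rules for RND caches with hard capacity constraints.

It is well known that duplicate copies waste space in a hierarchy. Leave-copy-down \cite{LCD} and promotion schemes \cite{Gill} reduce the waste by reacting to the level at which a hit occurs. The multi-list Random policies of Gast and Van Houdt \cite{GVH} likewise move objects upon hits, and can outperform LRU. These rules are not oblivious. Our construction removes duplicates by separating time scales, and uses no information about hits.

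\section{In-network cache model}\label{model}

We first fix notation and establish three deterministic lemmas. The lower bound is then derived in Section~\ref{sec:lower}.

\subsection{Notation and assumptions}

There are $N\le\infty$ objects, with popularities $q_1\ge q_2\ge\cdots>0$ summing to one. The requested objects $R(1),R(2),\dots$ are independent with law $(q_r)$.

A \emph{layered network} consists of finitely many caches arranged in levels $1,\dots,K$. Every cache of level $j$ has size $C_j\ge1$, and $B=C_1+\dots+C_K<N$. The caches start full, with arbitrary fixed contents. Request $t$ is given a route, made of one cache from each level, and a subset of the caches on this route is declared \emph{open} at time $t$. The request visits levels $1,2,\dots$ until it finds its object, and otherwise goes to a server. Every open cache at which it missed stores the object. To do so, it evicts a uniformly chosen resident, independently of all other choices.

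The sequence of routes and open sets is the \emph{schedule}. We call it \emph{oblivious} if it is independent of the requests and of the random draws used for evictions, and if every cache is almost surely open infinitely often. The lines and homogeneous trees of \cite{Gallo} are examples, with every cache on the route open. Copy probabilities may also depend on the cache and on time, and the decisions of different caches may be correlated in any way.

For a set $S$ of objects, put
\[
m(S)=\sum_{r\notin S}q_r,\qquad Q=\sum_{r>B}q_r .
\]
Then $m(S)\ge Q$ whenever $|S|\le B$. Let $S(t)$ be the set of objects stored on the route of request $t$ just before that request is served. The long-run global miss probability is
\[
M=\liminf_{t\to\infty}\Prob\big(R(t)\notin S(t)\big)=\liminf_{t\to\infty}\sum_rq_r\,\Prob\big(r\notin S(t)\big).
\]

Asymptotic statements refer to an arbitrary sequence of systems with $B\to\infty$. The popularities, the number of levels, the sizes, the network and the schedule may all vary along the sequence. We use the following regularity condition.

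\begin{itemize}
\item[\textbf{(R)}] For every $\varepsilon\in(0,1)$, \quad $\displaystyle\limsup_{B\to\infty}\,Bq_{\lceil\varepsilon B\rceil}/Q<\infty$.
\end{itemize}

Condition (R) holds if $q_r$ is proportional to $r^{-\alpha}$ and $N\ge(1+c)B$, for fixed $\alpha\ge0$ and $c>0$. Indeed, $Q\ge\lfloor cB\rfloor q_{B+\lfloor cB\rfloor}$. This includes the case $\alpha>1$, $N=\infty$ of \cite{Gallo}.

Given $\varepsilon$, call object $r$ \emph{cold} if $r>\varepsilon B$. Under (R) there is a constant $L=L(\varepsilon)\ge1$ such that, for all large $B$,
\begin{equation}\label{cold}
q_r\le\frac{LQ}{B}\ \text{ for cold } r,\qquad
\sum_{r\text{ cold}}q_r\le(1+L)Q,\qquad
\sum_{r\text{ cold}}q_r^2\le\frac{L(1+L)Q^2}{B}.
\end{equation}

\subsection{Basic results}

A \emph{profile} is a vector $y=(y(r))_r$ with entries in $[0,1]$ and $\sum_r(1-y(r))\le B$. For example, $y(r)=\Prob(r\notin S(t))$ is a profile. Write $\av y=\sum_rq_ry(r)$. Every profile satisfies $\av y\ge Q$, because $\sum_rq_r(1-y(r))\le q_1+\dots+q_B$.

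For $\tau\in(0,\infty)^K$ and $0\le j\le K$, let
\[
z_j^\tau(r)=\prod_{i=1}^j\frac1{1+q_r\tau_i},
\]
and for $j\ge1$ let
\begin{equation}\label{Ctau}
C_j^\tau=\sum_r\big(z_{j-1}^\tau(r)-z_j^\tau(r)\big)=\tau_j\sum_rq_rz_j^\tau(r).
\end{equation}
There is a unique $\tau^*$ such that $C_j^{\tau^*}=C_j$ for all $j$. Indeed, once $\tau_1^*,\dots,\tau_{j-1}^*$ are fixed, $C_j^\tau$ increases continuously with $\tau_j$ from $0$ to $N-C_1-\dots-C_{j-1}>C_j$. We write $z_j^*=z_j^{\tau^*}$ and define
\begin{equation}\label{Mstar}
M^*=M^*(C_1,\dots,C_K)=\av{z_K^*}=\sum_r\frac{q_r}{(1+q_r\tau_1^*)\cdots(1+q_r\tau_K^*)} .
\end{equation}
This will turn out to be the optimal miss probability for the given sizes.

The first lemma converts a comparison of profiles into a comparison of miss probabilities.

\begin{lemma}\label{transfer}
Let $y,z$ be profiles with $\sum_r(y(r)-z(r))^+\le\eta B$. Suppose that
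\begin{equation}\label{head}
q_ry(r)\le H\av y/B\qquad\text{for all }r\le B/2 .
\end{equation}
Then, for $0<\varepsilon<\min(1/2,1/H)$,
\[
\frac{\av y}{\av z}\le\frac{1+\eta Bq_{\lceil\varepsilon B\rceil}/Q}{1-H\varepsilon}.
\]
In particular, if (R) holds, $H$ is fixed and $\eta\to0$, then $\av y\le(1+o(1))\av z$.
\end{lemma}

\begin{proof}
The objects $r\le\varepsilon B$ contribute at most $H\varepsilon\av y$ to $\av y$. The others contribute at most $\av z+\eta Bq_{\lceil\varepsilon B\rceil}$. Since $\av z\ge Q$, the inequality follows. For the last claim, let $B\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{lemma}\label{headlemma}
The profile $z_K^*$ satisfies \eqref{head} with $H=2$.
\end{lemma}

\begin{proof}
Write $y(r)=z_K^*(r)=1/P(q_r)$, where $P$ is a polynomial with nonnegative coefficients and $P(0)=1$. The function $x/(P(x)-1)$ is nonincreasing, so $q_ry(r)/(1-y(r))$ is nondecreasing in $r$. Hence $q_ry(r)(1-y(r'))\le q_{r'}y(r')$ for $r'\ge r$. Summing over $r'\ge r$ and using $\sum_{r'}(1-y(r'))=B$ gives $(B-r+1)q_ry(r)\le\av y$.
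\end{proof}

The next lemma shows that errors in the capacity equations are not amplified from one level to the next. It is an instance of the principle that order-preserving, mass-conserving maps are nonexpansive in $\ell^1$ \cite{CT}.

\begin{lemma}\label{contraction}
For every $\tau\in(0,\infty)^K$,
\[
\sum_r\big(z_K^*(r)-z_K^\tau(r)\big)^+\le\sum_{j=1}^K\big(C_j^\tau-C_j\big)^+ .
\]
\end{lemma}

\begin{proof}
The vector $e_j=z_j^*-z_j^\tau$ is summable, $e_0=0$, and $\sum_re_j(r)-\sum_re_{j-1}(r)=C_j^\tau-C_j$.

If $\tau_j\le\tau_j^*$, then $e_j(r)\le e_{j-1}(r)/(1+q_r\tau_j^*)$, so $e_j^+\le e_{j-1}^+$. If $\tau_j>\tau_j^*$, then $e_j(r)\ge e_{j-1}(r)/(1+q_r\tau_j^*)$, so $e_j^-\le e_{j-1}^-$, and
\[
\sum_re_j^+(r)=\sum_re_j(r)+\sum_re_j^-(r)\le\sum_re_{j-1}^+(r)+C_j^\tau-C_j .
\]
In both cases, level $j$ adds at most $(C_j^\tau-C_j)^+$ to the sum of the positive parts.
\end{proof}

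\subsection{Large cache lower bound}\label{sec:lower}

A lower bound on the miss rate at a cache is also a lower bound on its eviction rate. Frequent evictions keep objects out of the network, which gives a new lower bound on the miss rates. We iterate this argument, starting from the trivial bound $Q$. Only one-sided estimates are needed, so we never have to show that miss rates concentrate or that a stationary regime exists.

Fix a deterministic oblivious schedule. A \emph{path of length $\ell$} is any tuple $v=(v_1,\dots,v_\ell)$ with $v_i$ a cache of level $i$. Let $S_v(t)$ be the union of the contents of these caches after request $t$. For a vector $a\in[Q,1]^K$ of trial miss rates, define the deficit
\[
D(a)=\limsup_{t\to\infty}\ \max_{1\le\ell\le K}\ \max_{v\text{ of length }\ell}\ \E\big(a_\ell-m(S_v(t))\big)^+ .
\]

\begin{lemma}[See proof in Appendix~\ref{appendix}]\label{key}
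Assume \eqref{cold} and $L/B+B^{-2/3}\le1$. Let $a\in[Q,1]^K$ and $\tau_j=C_j/a_j$. For every path $v$ of length $\ell$,
\[
\limsup_{t\to\infty}\ \sup_w\ \E\Big(\sum_rw_r\big[z_\ell^\tau(r)-\ind{r\notin S_v(t)}\big]\Big)^+\le4(1+L)^2B^{2/3}+\frac BQ\,D(a).
\]
The supremum is over summable deterministic weights $w_r\in[0,1]$ that vanish unless $r$ is cold.
\end{lemma}

\begin{theorem}\label{lower}
Assume (R). For any layered networks of RND caches with oblivious schedules,
\begin{equation}\label{perobject}
\limsup_{t\to\infty}\sum_r\big(z_K^*(r)-\Prob(r\notin S(t))\big)^+=o(B),
\end{equation}
and
\[
M\ge(1-o(1))\,M^*(C_1,\dots,C_K).
\]
\end{theorem}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and $L$ as in \eqref{cold}. Suppose first that the schedule is deterministic.

\emph{Step 1: improving the trial rates.} Put $a_j^{(0)}=Q$, and define recursively
\[
\tau_j^{(n)}=\frac{C_j}{a_j^{(n)}},\qquad
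a_j^{(n+1)}=\max\Big(Q,\ \sum_{r\text{ cold}}q_rz_j^{\tau^{(n)}}(r)\Big).
\]
The map $a^{(n)}\mapsto a^{(n+1)}$ preserves the coordinatewise order, and $a^{(1)}\ge a^{(0)}$. Hence $a_j^{(n)}$ is nondecreasing in $n$. It is at most $\min(1,(1+L)Q)$.

Since $m(S_v(t))\ge Q$, we have $D(a^{(0)})=0$ and
\[
\big(a_\ell^{(n+1)}-m(S_v(t))\big)^+\le\Big(\sum_{r\text{ cold}}q_r\big[z_\ell^{\tau^{(n)}}(r)-\ind{r\notin S_v(t)}\big]\Big)^+ .
\]
Lemma~\ref{key}, with $w_r=Bq_r/(LQ)$ for cold $r$, gives
\[
\frac{D(a^{(n+1)})}{Q}\le4L(1+L)^2B^{-1/3}+L\,\frac{D(a^{(n)})}{Q}.
\]
Therefore $D(a^{(n)})/Q=O(B^{-1/3})$ for all $n\le\lceil L/\varepsilon\rceil$. Here and in Step 3, the implied constants depend only on $\varepsilon$ and $L$.

\emph{Step 2: choosing an iterate.} The nonnegative numbers
\[
\Delta_n=\sum_jC_j\big(a_j^{(n+1)}-a_j^{(n)}\big)/Q
\]
have sum at most $LB$. Choose $n<\lceil L/\varepsilon\rceil$ with $\Delta_n\le\varepsilon B$, and let $\tau=\tau^{(n)}$. In \eqref{Ctau}, the cold objects contribute at most
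\[
\tau_ja_j^{(n+1)}\le C_j+C_j\big(a_j^{(n+1)}-a_j^{(n)}\big)/Q
\]
to $C_j^\tau$. Each of the at most $\varepsilon B$ other objects contributes at most $1$ in total over all levels. Thus $\sum_j(C_j^\tau-C_j)^+\le2\varepsilon B$, and Lemma~\ref{contraction} gives
\[
\sum_r\big(z_K^*(r)-z_K^\tau(r)\big)^+\le2\varepsilon B .
\]

\emph{Step 3: conclusion.} Apply Lemma~\ref{key} to each of the finitely many paths of length $K$, with $w$ ranging over the indicators of finite sets of cold objects. By Step 1,
\[
\limsup_{t\to\infty}\sum_{r\text{ cold}}\big(z_K^\tau(r)-\Prob(r\notin S(t))\big)^+=O(B^{2/3}).
\]
Hence the left side of \eqref{perobject} is at most $3\varepsilon B+O(B^{2/3})$.

For a random schedule, condition on the schedule. The sum in \eqref{perobject} is a convex function of the profile and is at most $B$. Jensen's inequality and the reverse Fatou lemma therefore give the same bound. Since $\varepsilon$ is arbitrary, \eqref{perobject} follows.

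Finally, apply Lemmas~\ref{transfer} and \ref{headlemma} with $y=z_K^*$ and $z(r)=\Prob(r\notin S(t))$, for all large $t$. This gives $M^*\le(1+o(1))M$.
\end{proof}

\section{Line topology}\label{line}

Consider now one cache per level, with contents $X_1,\dots,X_K$ and union $S$. Fix $\delta\in(0,1)$. At every request, let cache $j$ be open with probability
\[
p_j=\delta^{K-j},
\]
independently of everything else. We call this network the \emph{$\delta$-line}. Its caches exchange no control information and keep no state other than their contents.

\subsection{Separated time scales}

Define a law $\pi_0$ on $K$-tuples of disjoint sets as follows. Given $X_1,\dots,X_{j-1}$, the set $X_j$ is a $C_j$-subset of the remaining objects, chosen with probability proportional to $\prod_{r\in X_j}q_r$. This is Gelenbe's law \cite{Gelenbe} for a catalogue from which the earlier contents have been removed. Let $M_0=\E_{\pi_0}m(S)$. Let $\MLRU(B)$ denote the stationary miss probability of one LRU cache of size $B$.

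\begin{theorem}\label{construction}
(i) For any fixed popularities and sizes, the $\delta$-line converges to a unique stationary law $\pi_\delta$, and $\pi_\delta\to\pi_0$ in total variation as $\delta\downarrow0$. In particular, its miss probability $M_\delta$ tends to $M_0$.

(ii) If all caches have size one, then $M_0=\MLRU(B)$ exactly.

(iii) Under (R), $M_0\sim M^*(C_1,\dots,C_K)$ as $B\to\infty$.
\end{theorem}

\begin{proof}
(i) Suppose that caches $1,\dots,j-1$ remain closed, and let $U$ be the union of their contents. Observed at its open times, $X_j$ is a Markov chain. By detailed balance, the product law on $C_j$-subsets of the complement of $U$ is stationary for this chain.

Let $Y$ consist of the $C_j$ objects of smallest rank outside $U$. All have rank at most $B$. If $X_j\ne Y$, a missing member of $Y$ replaces a nonmember with probability at least $q_B/C_j$. If $X_j=Y$, the chain stays there with probability at least $q_B$. From any state, it is therefore at $Y$ after $C_j$ steps with probability at least $(q_B/C_j)^{C_j}$. By Doeblin's criterion, it converges in total variation, uniformly in $U$ and in its initial state.

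With positive probability, the next $B$ requests consist, for $j=1,\dots,K$ in turn, of $C_j$ requests at which cache $j$ is open and the earlier caches are closed. The whole line then reaches one fixed state with probability bounded below. So it too satisfies Doeblin's criterion, and converges to a unique $\pi_\delta$.

Now run the line from $\pi_\delta$ through $K$ consecutive phases, phase $j$ having length $\lceil\delta^{j-K-1/2}\rceil$. As $\delta\downarrow0$, the number of openings of cache $j$ in phase $j$ tends to infinity in probability. Its expected number of openings in all later phases is $O(\delta^{1/2})$. Conditioning on the schedule and using the uniform convergence above for $j=1,\dots,K$, we find that the final law tends to $\pi_0$. By stationarity, the final law is $\pi_\delta$.

(ii) With unit sizes, $\pi_0$ draws $B$ objects successively without replacement. This is the law of the $B$ most recently requested distinct objects, which form the content of an LRU cache.

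(iii) Let $y(r)=\pi_0(r\notin S)$. Choose $\delta=\delta(B)$ so that $\pi_\delta$ is within $1/B$ of $\pi_0$ in total variation. The two profiles are then within $2$ of each other in $\ell^1$, and \eqref{perobject} gives $\sum_r(z_K^*(r)-y(r))^+=o(B)$. Since $\sum_r(1-y(r))=B=\sum_r(1-z_K^*(r))$, we also have $\sum_r(y(r)-z_K^*(r))^+=o(B)$. By Lemmas~\ref{transfer} and \ref{headlemma}, it remains to check \eqref{head} for $y$.

Let $r<r'$. In a configuration with $r\notin S$ and $r'\in X_j$, replace $r'$ by $r$. This multiplies the product of the popularities by $q_r/q_{r'}$. The normalizing constants of levels up to $j$ are unchanged. Those of later levels do not increase, because $r'$ is now available to them in place of $r$. The replacement is injective, so
\[
q_r\,\pi_0(r\notin S,\ r'\in S)\le q_{r'}\,y(r').
\]
When $r\notin S$, the set $S$ contains at least $B-r+1$ objects of rank above $r$. Summing over $r'>r$ gives $(B-r+1)q_ry(r)\le\av y$, which implies \eqref{head} with $H=2$.
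\end{proof}

\subsection{Fixed copy probabilities}

Theorem~\ref{construction} lets $\delta$ tend to zero before the caches grow. This is unnecessary when the first and last caches each hold a fixed share of the memory.

\begin{prop}\label{fixed}
Let $q_r=Ar^{-\alpha}$ with $\alpha>1$ and $N=\infty$. Suppose that $C_1,C_K\ge cB$ for a fixed $c>0$. Then, as $\delta\downarrow0$,
\[
\limsup_{B\to\infty}\frac{M_\delta}{M^*}\le1+O\big(\delta^{1/(\alpha+1)}\big),
\]
where the implied constant depends only on $\alpha$ and $c$.
\end{prop}

\begin{proof}
Take $\delta\le1/2$ and work under $\pi_\delta$. Cache 1 has the stationary law of an isolated RND cache. Its miss probability $M^{[1]}$ is asymptotic to $A\rho_\alpha C_1^{1-\alpha}$ \cite[Proposition 3.9]{Gallo}, so $M^{[1]}=O(Q)$.

Let $E_j=X_j\cap(X_1\cup\dots\cup X_{j-1})$ be the set of duplicates at level $j$. Only the requested object can join $E_j$, and only if an earlier cache stores it. This has probability at most $M^{[1]}\sum_{i<j}p_i\le2\delta p_jM^{[1]}$. Given the state, cache $j$ evicts a member of $E_j$ with probability at least $p_jQ|E_j|/C_j$. Stationarity of $|E_j|$ yields
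\[
\E|E_j|\le2\delta C_jM^{[1]}/Q=O(\delta)\,C_j .
\]
Hence $\E|S|\ge(1-O(\delta))B$. With $y(r)=\pi_\delta(r\notin S)$, estimate \eqref{perobject} now gives
\[
\sum_r\big(y(r)-z_K^*(r)\big)^+=B-\E|S|+\sum_r\big(z_K^*(r)-y(r)\big)^+\le(O(\delta)+o(1))B .
\]

Object $r$ enters and leaves cache $K$ at equal rates, so
\[
q_ry(r)=\E\big[\ind{r\in X_K}\,m(S)\big]/C_K\le M_\delta/C_K .
\]
Thus \eqref{head} holds with $H=1/c$. Since $Bq_{\lceil\varepsilon B\rceil}/Q\to(\alpha-1)\varepsilon^{-\alpha}$, Lemma~\ref{transfer} with $\varepsilon=\delta^{1/(\alpha+1)}$ proves the claim.
\end{proof}

\section{Comparing RND networks to LRU}\label{compare}

It remains to minimize $M^*$ over the cache sizes. Define $\theta$ and $T$ by
\[
\sum_r\big(1-(1+q_r\theta)^{-K}\big)=B=\sum_r\big(1-e^{-q_rT}\big),
\]
and put
\[
M^{(K)}=\sum_rq_r(1+q_r\theta)^{-K},\qquad M^{(\infty)}=\sum_rq_re^{-q_rT}.
\]
The first quantity corresponds to equal values of the $\tau_j$. The second is the characteristic time approximation for LRU \cite{Fagin,Che}.

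\subsection{General popularity distributions}

\begin{lemma}\label{crossing}
For any popularities and sizes, $M^*\ge M^{(K)}\ge M^{(\infty)}$. If (R) holds and $\max_jC_j=o(B)$, then $M^*\sim M^{(\infty)}$.
\end{lemma}

\begin{proof}
The function $x\mapsto\prod_j(1+x\tau_j^*)^{1/K}-(1+x\theta)$ is concave on $[0,1]$ and vanishes at $0$. It is therefore nonnegative up to some $x_0\in[0,1]$ and nonpositive beyond it. Put $d_r=z_K^*(r)-(1+q_r\theta)^{-K}$. Then $(q_r-x_0)d_r\ge0$ for all $r$, and $\sum_rd_r=0$. Hence
\[
M^*-M^{(K)}=\sum_r(q_r-x_0)d_r\ge0 .
\]
The same argument with the concave function $K\log(1+x\theta)-xT$ gives $M^{(K)}\ge M^{(\infty)}$.

Let $T'=\sum_j\tau_j^*$. Since $z_K^*(r)\ge e^{-q_rT'}$, the capacity equations force $T'\ge T$. Using $0\le(1+x)^{-1}-e^{-x}\le x^2$, we obtain
\[
z_K^*(r)-e^{-q_rT}\le z_K^*(r)-e^{-q_rT'}\le q_r^2\sum_j(\tau_j^*)^2 .
\]
By \eqref{Ctau}, $\tau_j^*=C_j/\av{z_j^*}\le C_j/Q$. So \eqref{cold} gives
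\[
\sum_r\big(z_K^*(r)-e^{-q_rT}\big)^+\le\varepsilon B+L(1+L)\max_jC_j .
\]
As $\varepsilon$ is arbitrary, the left side is $o(B)$ when $\max_jC_j=o(B)$. Lemmas~\ref{transfer} and \ref{headlemma} then give $M^*\le(1+o(1))M^{(\infty)}$.
\end{proof}

\begin{theorem}\label{barrier}
Assume (R). Layered networks of RND caches with oblivious schedules satisfy
\[
M\ge(1-o(1))\,\MLRU(B).
\]
If $\max_jC_j=o(B)$, then the $\delta$-line with a small enough $\delta=\delta(B)$ satisfies $M_\delta\sim\MLRU(B)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{construction}(ii), (iii) and Lemma~\ref{crossing} to $B$ caches of size one. This gives $\MLRU(B)\sim M^{(\infty)}$. The first claim now follows from Theorem~\ref{lower} and Lemma~\ref{crossing}. The second follows from Theorem~\ref{construction}(i), (iii) and Lemma~\ref{crossing}.
\end{proof}

\subsection{Zipf popularity distributions}

For $\alpha>1$, let $g_0=0$ and
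\[
g_j=\frac{\Gamma(1-1/\alpha)\,\Gamma(j+1/\alpha)}{\Gamma(j)}\quad(j\ge1),\qquad
\rho_{\alpha,K}=\frac{g_K^{\alpha}}{\alpha(K-1)+1}.
\]

\begin{theorem}\label{zipf}
Let $q_r=Ar^{-\alpha}$ with $\alpha>1$ and $N=\infty$. Let $K=K(B)\le B$ be arbitrary.

(i) Layered networks of RND caches with $K$ levels and oblivious schedules satisfy
\[
M\ge(1-o(1))\,A\rho_{\alpha,K}B^{1-\alpha}.
\]

(ii) The sequence $\rho_{\alpha,K}$ decreases strictly from $\rho_{\alpha,1}=\rho_\alpha$ to the limit $\lambda_\alpha$.

(iii) There are sizes $C_1,\dots,C_K$ with sum $B$, and a value $\delta=\delta(B)$, for which the $\delta$-line has $M_\delta\sim A\rho_{\alpha,K}B^{1-\alpha}$. For fixed $K$, one may take
\begin{equation}\label{sizes}
C_j=\frac{g_j-g_{j-1}}{g_K}\,B+O(1).
\end{equation}
\end{theorem}

\begin{proof}
(i) Put $u(x)=A\theta x^{-\alpha}$. A Beta integral gives
\begin{equation}\label{beta}
\int_0^\infty\frac{u(x)\,dx}{(1+u(x))^j}
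=\frac{(A\theta)^{1/\alpha}}{\alpha}\,\frac{\Gamma(1-1/\alpha)\Gamma(j-1+1/\alpha)}{\Gamma(j)}
=(A\theta)^{1/\alpha}(g_j-g_{j-1}).
\end{equation}
The integrand is unimodal and at most $1/j$. Its sum over $x=1,2,\dots$ therefore differs from the integral by at most $2/j$.

The integrands for $j=1,\dots,K$ add up to $1-(1+u(x))^{-K}$, which is monotone with values in $[0,1]$. Hence $|B-(A\theta)^{1/\alpha}g_K|\le1$. Moreover, $g_K-g_{K-1}=g_K/(\alpha(K-1)+1)$. Taking $j=K$ in \eqref{beta}, we obtain
\[
\theta M^{(K)}=\frac{B+O(1)}{\alpha(K-1)+1},\qquad A\theta=\left(\frac{B+O(1)}{g_K}\right)^{\alpha},
\]
with constants that depend only on $\alpha$. Thus, uniformly in $K$,
\begin{equation}\label{MK}
M^{(K)}=A\rho_{\alpha,K}B^{1-\alpha}\big(1+O(1/B)\big).
\end{equation}
Theorem~\ref{lower} and Lemma~\ref{crossing} now give (i).

(ii) The reflection formula gives $\rho_{\alpha,1}=\rho_\alpha$. The limit follows from $\Gamma(K+1/\alpha)/\Gamma(K)\sim K^{1/\alpha}$. With $x=1/(\alpha K+1)$, Bernoulli's inequality gives
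\[
\frac{\rho_{\alpha,K+1}}{\rho_{\alpha,K}}=\frac{1-\alpha x}{(1-x)^\alpha}<1 .
\]

(iii) By Theorem~\ref{construction} and \eqref{MK}, it suffices to show that the minimum of $M^*/M^{(K)}$ over the sizes tends to one. Passing to subsequences, we may assume that $K\to\infty$ or that $K$ is constant.

If $K\to\infty$, take sizes that differ by at most one. Then $\max_jC_j=o(B)$ and Lemma~\ref{crossing} applies. If $K$ is constant, take the sizes \eqref{sizes} and put $\tau=(\theta,\dots,\theta)$. By \eqref{beta}, $C_j^\tau=C_j+O(1)$. Lemma~\ref{contraction} gives $\sum_r(z_K^*(r)-z_K^\tau(r))^+=O(1)$. Lemmas~\ref{transfer} and \ref{headlemma} then give $M^*\le(1+o(1))M^{(K)}$.
\end{proof}

\begin{remark}
The sizes \eqref{sizes} decrease away from the users: $C_{j+1}/C_j\to(j-1+1/\alpha)/j$. With two levels, the first cache is $\alpha$ times as large as the second. For fixed $K$ these sizes satisfy the hypothesis of Proposition~\ref{fixed}, so the optimal prefactor can be approached with copy probabilities that do not depend on $B$.
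\end{remark}

\subsection{Copy rules that react to misses}

Obliviousness cannot be dropped, even for rules that ignore the identity of objects. The following rule adapts Robbins' device of acting only after a run of failures \cite{Robbins}.

\begin{prop}\label{runs}
Consider one RND cache of size $B<N$, with any fixed popularities. Group the requests in consecutive blocks of length $k+1$. Open the cache only at the last request of a block, and only if the first $k$ requests of that block all missed. The stationary miss probability tends to $Q$ as $k\to\infty$.
\end{prop}

\begin{proof}
All requests of a block see the same content $X$. At the end of the block, a given resident is replaced by $r\notin X$ with probability $m(X)^kq_r/B$. By detailed balance, the stationary law is proportional to $m(X)^{-k}\prod_{r\in X}q_r$. The products are summable over $X$, and $m$ attains its minimum $Q>0$ at $\{1,\dots,B\}$. So for each $\eta>0$, the stationary probability of $\{m(X)>Q+\eta\}$ is $O\big((Q/(Q+\eta))^k\big)$.
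\end{proof}

\section{Numerical results}\label{numerical}

Table~\ref{table} evaluates the closed formula for $\rho_{\alpha,K}$. It includes the exponents $1.5$ and $1.7$ used in the experiments of \cite{Gallo}. For each of the three exponents, a second level closes more than 60\% of the gap between RND and LRU, and four levels close more than 80\%.

\begin{table}[h]
\centering
\begin{tabular}{c|ccccc}
$\alpha$ & $K=1$ (RND) & $K=2$ & $K=3$ & $K=4$ & $K\to\infty$ (LRU)\\ \hline
1.5 & 3.76 & 3.24 & 3.11 & 3.06 & 2.92\\
1.7 & 3.03 & 2.47 & 2.35 & 2.30 & 2.17\\
2 & 2.47 & 1.85 & 1.73 & 1.69 & 1.57
\end{tabular}
\caption{The optimal prefactor $\rho_{\alpha,K}$. For $\alpha=2$, the first two entries are $\pi^2/4$ and $3\pi^2/16$, and the limit is $\pi/2$.}
\label{table}
\end{table}

For $K$ equal caches that copy everywhere, the estimate of \cite{Gallo} has prefactor $\rho_\alpha K^{(\alpha-1)^2/\alpha}$. This is about $3.71$ for $\alpha=1.7$ and $K=2$. The optimum for the same total memory and depth is $2.47$.

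\section{Conclusion}\label{conclusion}

Under the IRM and condition (R), formula \eqref{Mstar} gives the best asymptotic miss probability over layered networks of RND caches with given sizes and oblivious schedules. For Zipf popularity with $\alpha>1$, optimizing the sizes yields the prefactor $\rho_{\alpha,K}$, which connects the RND constant of \cite{Gallo} to the LRU constant of \cite{Jelenkovic}. Depth can compensate for the absence of updates on hits, up to the performance of one LRU cache and no further. Our construction pays for this with slower adaptation, since its first cache is open with probability $\delta^{K-1}$.

Several questions remain. The lower bound holds on trees, but we have shown it to be attained only on lines. The proof uses uniform eviction, so it does not cover FIFO. Condition (R) excludes geometric and Weibull popularities. Finally, we do not know whether $M\ge\MLRU(B)$ holds exactly, for every finite size and every popularity distribution.

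\appendix

\section{Proof of Lemma \ref{key}}\label{appendix}

Fix the path $v=(v_1,\dots,v_\ell)$, the horizon $t$ and the weights $w$. For each cold object $r$ we construct a process that ends at $\ind{r\notin S_v(t)}$ and starts at $z_\ell^\tau(r)$ or above, up to a small error. Its drift is nonnegative as long as the miss rates exceed their trial values.

One request may cause evictions in very many small caches. To keep the variance small, we then credit only a fraction of each eviction. This is affordable because the same request brings at most one new object into the path.

Write $\mu_i=1/\tau_i=a_i/C_i\le1$. Call level $i\le\ell$ \emph{large} if $C_i>B^{2/3}$, and \emph{small} otherwise. There are at most $B^{1/3}$ large levels. For large $i$ and cold $r$, we have $q_r+\mu_i\le L/B+B^{-2/3}\le1$.

Let $I_s$ be the set of $i\le\ell$ such that $v_i$ is open at time $s$. Let $n_i(s)$ be the number of times in $(s,t]$ at which $v_i$ is open. Let $x_{i,r}(s)$ be the indicator that $v_i$ holds $r$ after request $s$, and let $\mathcal F_s$ be the history up to that moment.

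\paragraph{Step 1: deterministic coefficients.}
Set $\sigma_i(t)=1$. For $s=t,t-1,\dots,1$, define
\[
c_i(s)=\begin{cases}
0,& i\notin I_s,\\
\sigma_i(s),& i\in I_s\text{ large},\\
\sigma_i(s)\Big/\max\Big(1,\sum_{k\in I_s\text{ small}}\sigma_k(s)\Big),& i\in I_s\text{ small},
\end{cases}
\qquad
\sigma_i(s-1)=\sigma_i(s)-\mu_ic_i(s).
\]
All these numbers lie in $[0,1]$, and $\sigma_i(s)=(1-\mu_i)^{n_i(s)}$ for large $i$. Put
\[
\kappa(s)=\sum_{i\text{ small}}c_i(s)=\min\Big(1,\sum_{i\in I_s\text{ small}}\sigma_i(s)\Big),\qquad c(s)=\sum_{i\le\ell}c_i(s).
\]
The recursion for $\sigma_i$ telescopes, and $\tau_i\le C_i/Q$. Hence
\begin{equation}\label{cbounds}
\sum_{s=1}^tc_i(s)\le\tau_i,\qquad\sum_{s=1}^tc(s)\le\frac BQ,\qquad c(s)\le1+B^{1/3}\le2B^{1/3}.
\end{equation}
Also $\sigma_i(s)\le(1-\mu_i/K)^{n_i(s)}$. Every cache is open infinitely often, so for each fixed $s$,
\begin{equation}\label{forget}
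\sigma_i(s)\longrightarrow0\qquad\text{as }t\to\infty .
\end{equation}

\paragraph{Step 2: the interpolating process.}
For cold $r$ and $x\in\{0,1\}$, put $h_{i,r}=1/(1+q_r\tau_i)$ and
\begin{align*}
u_{0,r}(s)&=\prod_{s<s'\le t}\big(1-q_r\kappa(s')\big),\\
u_{i,r}(s,x)&=\begin{cases}
1-x\sigma_i(s),& i\text{ small},\\
h_{i,r}+(1-q_r-\mu_i)^{n_i(s)}(1-x-h_{i,r}),& i\text{ large}.
\end{cases}
\end{align*}
These factors lie in $[0,1]$. Define
\[
U_r(s)=u_{0,r}(s)\prod_{i=1}^\ell u_{i,r}\big(s,x_{i,r}(s)\big),\qquad W(s)=\sum_rw_rU_r(s).
\]
At the horizon, $U_r(t)=\ind{r\notin S_v(t)}$.

We will use the elementary inequality
\begin{equation}\label{product}
\prod_ib_i\ge\prod_ib_i'-\sum_i(b_i'-b_i)^+\qquad\text{for }b_i,b_i'\in[0,1].
\end{equation}
Since $1-q\kappa\ge(1-q)^\kappa$ for $\kappa\in[0,1]$, the bounds \eqref{cbounds} give $u_{0,r}(0)\ge\prod_{i\text{ small}}(1-q_r)^{\tau_i}$. As $\tau_i\ge1$,
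\[
(1-q_r)^{\tau_i}\ge1-q_r\tau_i\ge h_{i,r}-q_r^2\tau_i^2 .
\]
For large $i$, we have $u_{i,r}(0,x)\ge h_{i,r}-x\sigma_i(0)$. By \eqref{product},
\[
U_r(0)\ge z_\ell^\tau(r)-q_r^2\sum_{i\text{ small}}\tau_i^2-\sum_ix_{i,r}(0)\sigma_i(0).
\]
Now $\sum_{i\text{ small}}\tau_i^2\le B^{5/3}/Q^2$. With \eqref{cold}, this yields
\begin{equation}\label{start}
W(0)\ge\sum_rw_rz_\ell^\tau(r)-L(1+L)B^{2/3}-\sum_iC_i\sigma_i(0).
\end{equation}

\paragraph{Step 3: the drift.}
Fix $s\in\{1,\dots,t\}$. Let $d_{i,r}=c_i(s)$ for small $i$, and let $d_{i,r}=(1-q_r-\mu_i)^{n_i(s)}\ind{i\in I_s}$ for large $i$. Then
\[
0\le d_{i,r}\le c_i(s),\qquad d_{i,r}\le u_{i,r}(s,0)-u_{i,r}(s,1),
\]
and the last inequality is an equality for large $i\in I_s$. The definitions give
\begin{equation}\label{recursion}
\begin{aligned}
u_{i,r}(s-1,1)&=u_{i,r}(s,1)+\mu_id_{i,r}&&\text{for all }i,\\
u_{i,r}(s-1,0)&=u_{i,r}(s,0)-q_rd_{i,r}&&\text{for large }i.
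\end{aligned}
\end{equation}

Let $m_i(s)$ be the conditional probability, given $\mathcal F_{s-1}$, that request $s$ misses at the first $i$ caches of its route. Thus $m_i(s)=m(S_{v'}(s-1))$ for a deterministic path $v'$ of length $i$. If $i\in I_s$, this path ends at $v_i$. Put $\varphi_i=\min(1,a_i/m_i(s))$, and define
\begin{align*}
Y_{0,r}&=u_{0,r}(s)\big(1-\kappa(s)\ind{R(s)=r}\big),\\
Y_{i,r}&=\begin{cases}
u_{i,r}(s,1)+\varphi_id_{i,r}\ind{v_i\text{ evicts }r\text{ at time }s},& x_{i,r}(s-1)=1,\\
u_{i,r}(s,0)-d_{i,r}\ind{R(s)=r},& x_{i,r}(s-1)=0,\ i\text{ large},\\
1,& x_{i,r}(s-1)=0,\ i\text{ small}.
\end{cases}
\end{align*}
All these variables lie in $[0,1]$.

In the first two cases, $Y_{i,r}\le u_{i,r}(s,x_{i,r}(s))$. For the levels in the third case, the product of the factors $u_{i,r}(s,x_{i,r}(s))$ is $1$ if $R(s)\ne r$. If $R(s)=r$, it is at least $\prod_{i\in I_s\text{ small}}(1-\sigma_i(s))\ge1-\kappa(s)$. Consequently,
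\begin{equation}\label{minorant}
W(s)\ge V(s):=\sum_rw_r\prod_{i=0}^\ell Y_{i,r}.
\end{equation}

Condition on $\mathcal F_{s-1}$ and fix $r$. Let $J=-1$ if $R(s)=r$. Otherwise, let $J$ be the number of caches at which request $s$ misses. Given also $R(s)$, the variables $Y_{0,r},\dots,Y_{\ell,r}$ are independent, because the caches choose their victims independently. If $v_i$ is open and holds $r$, it evicts $r$ with conditional probability $\ind{J\ge i}/C_i$. So the conditional mean of each $Y_{i,r}$ is a nonnegative, nondecreasing function of $J$. Chebyshev's association inequality, applied repeatedly, gives
\[
\E\Big[\prod_{i=0}^\ell Y_{i,r}\,\Big|\,\mathcal F_{s-1}\Big]\ge\prod_{i=0}^\ell\E[Y_{i,r}\mid\mathcal F_{s-1}].
\]
We have $\E[Y_{0,r}\mid\mathcal F_{s-1}]=u_{0,r}(s-1)$. For $i\ge1$, \eqref{recursion} gives
\[
\E[Y_{i,r}\mid\mathcal F_{s-1}]=u_{i,r}\big(s-1,x_{i,r}(s-1)\big)-\frac{x_{i,r}(s-1)\,d_{i,r}}{C_i}\big(a_i-m_i(s)\big)^+ .
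\]
Apply \eqref{product} and sum over $r$, using $d_{i,r}\le c_i(s)$ and $\sum_rw_rx_{i,r}(s-1)\le C_i$. With $\xi(s)=V(s)-\E[V(s)\mid\mathcal F_{s-1}]$, inequality \eqref{minorant} yields
\begin{equation}\label{drift}
W(s)-W(s-1)\ge\xi(s)-\sum_ic_i(s)\big(a_i-m_i(s)\big)^+ .
\end{equation}

\paragraph{Step 4: the fluctuations.}
Let $V^\circ(s)$ be obtained from $V(s)$ by setting to zero the request and eviction indicators in all the $Y_{i,r}$. It is $\mathcal F_{s-1}$-measurable. One object is requested, and each cache evicts at most one object. Hence \eqref{product} gives
\[
|V(s)-V^\circ(s)|\le Z(s):=c(s)\ind{R(s)\text{ is cold}}+\sum_ic_i(s)\varphi_i\ind{v_i\text{ evicts at time }s}.
\]
By \eqref{cbounds} and \eqref{cold},
\[
Z(s)\le4B^{1/3},\qquad\E[Z(s)\mid\mathcal F_{s-1}]\le(1+L)Q\,c(s)+\sum_ic_i(s)a_i .
\]
Since $\tau_ia_i=C_i$, it follows that $\sum_s\E Z(s)\le(2+L)B$. The $\xi(s)$ are martingale differences, so
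\begin{equation}\label{variance}
\E\Big(\sum_{s=1}^t\xi(s)\Big)^2=\sum_{s=1}^t\E\,\xi(s)^2\le\sum_{s=1}^t\E Z(s)^2\le4(2+L)B^{4/3}.
\end{equation}

\paragraph{Step 5: conclusion.}
Sum \eqref{drift} over $s$, and use \eqref{start} and \eqref{variance}:
\begin{align*}
\E\Big(\sum_rw_rz_\ell^\tau(r)-W(t)\Big)^+\le{}&\big(L(1+L)+2\sqrt{2+L}\,\big)B^{2/3}+\sum_iC_i\sigma_i(0)\\
&+\sum_i\sum_{s=1}^tc_i(s)\,\E\big(a_i-m_i(s)\big)^+ .
\end{align*}
The right side does not depend on $w$. Its first term is at most $4(1+L)^2B^{2/3}$, and its second tends to zero as $t\to\infty$ by \eqref{forget}.

For the third term, fix $\eta>0$. There is an $s_0$ such that $\E(a_i-m_i(s))^+\le D(a)+\eta$ for all $i$ and all $s\ge s_0$. By \eqref{cbounds}, these times contribute at most $(D(a)+\eta)B/Q$. The contribution of the times $s<s_0$ tends to zero by \eqref{forget}, since $c_i(s)\le\sigma_i(s)$. Letting $t\to\infty$ and then $\eta\to0$ proves the lemma. \qed

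\end{document}
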